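\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bu}{\mathbf u}
\newcommand{\bk}{\mathbf k}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ps}{\varphi_*}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Stabilizing multi-layer two-phase channel flows against coarsening by tangential wall motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the boundary stabilization of layered Couette--Poiseuille flows of the three dimensional Cahn--Hilliard--Navier--Stokes system in a periodic channel. The only control is the streamwise velocity of the two walls. The target concentration has $n$ interfaces, and one monotone piece of it is assumed to be stable at fixed mass; this is automatic when its chemical potential is zero. For $n\ge2$ the target has a coarsening instability on which no velocity control acts at the linear level. We prove that the nonlinear system is nevertheless locally exponentially stabilizable, by a sampled-data feedback with finitely many Fourier modes. This holds for every shear if $n\le2$, and for every $n$ if the shear is large enough. The decay estimate involves the square root of the initial perturbation, which is optimal for $n\geq2$. The condition on the shear cannot be dropped: for $n\ge3$, zero chemical potential, a fluid at rest and a short streamwise period, no such feedback exists.
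\end{abstract}

\section{Presentation of the model and the main results}

We consider a mixture of two viscous incompressible fluids in a channel, and ask whether the motion of the walls can keep it in a prescribed stack of layers. The mixture is described by model H \cite{HH,GPV},
\begin{equation}\label{model}
\left\{\begin{array}{l}
\bu_t-\nu\Delta\bu+\bu\cdot\nabla\bu+\nabla p=-\eps\kappa\Delta\varphi\nabla\varphi+2\nu C_U\mathbf e_1,\qquad \operatorname{div}\bu=0,\\[2pt]
\varphi_t+\bu\cdot\nabla\varphi=\rho\Delta\mu,\qquad \mu=-\eps\Delta\varphi+\alpha F'(\varphi),
\end{array}\right.
\end{equation}
for $y\in(0,1)$ and $(x,z)\in\mathbb T=(\R/L_1\mathbb Z)\times(\R/L_2\mathbb Z)$, with the boundary conditions
\begin{equation}\label{bc}
\bu|_{y=0}=h_0\mathbf e_1,\qquad \bu|_{y=1}=(W+h_1)\mathbf e_1,\qquad \varphi_y=(\Delta\varphi)_y=0\ \text{ for }y=0,1.
\end{equation}
Here $\bu=(u,v,w)$ is the velocity, $p$ the periodic part of the pressure, $\varphi$ the concentration, $\mu$ the chemical potential, and $F(\varphi)=\frac14(\varphi^2-1)^2$. The constants $\nu,\kappa,\rho,\eps,\alpha$ are positive. The real constants $C_U$ and $W$ fix the driving pressure gradient and the steady speed of the upper wall. The control is $h=(h_0,h_1)(t,x,z)$. For the well-posedness theory of the model we refer to \cite{Bo}.

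This stabilization problem was raised, for $W=0$, by Munteanu \cite{M}. Under hypotheses on the multiplicities of the unstable eigenvalues, he treated a modified linear system. In it the target is replaced by its antisymmetric part, and the coefficient $F''$ by its mean value, assumed nonnegative. Krstic and Munteanu \cite{KM} recently stabilized the exact two dimensional linearization, at any rate and around any layered state. They use four inputs, two of which act directly on the concentration. A linearized sharp-interface model is treated in \cite{K}. In \cite{HMW} the nonlinear system on the torus is steered by forces in both equations, and in \cite{FFIT} a strong prescribed stirring drives the concentration to a constant. We know of no stabilization result for the nonlinear system \eqref{model} with a nonconstant target and wall velocity as the only control.

The equilibria we consider are $(U(y)\mathbf e_1,\ps(y))$, where
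\begin{equation}\label{eq}
U(y)=C_Uy(1-y)+Wy,\qquad -\eps\ps''+\alpha F'(\ps)=\mu_*,\qquad \ps'(0)=\ps'(1)=0,
\end{equation}
$\mu_*$ is a constant, and $\ps$ is not constant. By uniqueness for the differential equation, $\ps$ is even about each of its critical points, and $\ps''\neq0$ there. Hence these points are $0,\frac1n,\dots,1$ for some $n\ge1$. We call $n$ the \emph{number of interfaces}. We assume that one monotone piece is stable at fixed mass:
\begin{equation}\tag{$H$}\label{H}
\int_0^{1/n}\big(\eps\chi'^2+\alpha F''(\ps)\chi^2\big)dy>0\quad\text{for all real }\chi\in H^1(0,\tfrac1n)\setminus\{0\}\text{ of mean zero.}
\end{equation}
The profile equation of \cite{M} is the case $\mu_*=0$. It has solutions with $n$ interfaces whenever $\alpha>\eps n^2\pi^2$, and all of them satisfy \eqref{H}, by Lemma \ref{mean} below. Hypothesis \eqref{H} does not make the stack stable. For $n\ge2$ it is always unstable \cite{CGS}: mass diffuses from some layers to others, and the mixture coarsens.

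Let $\cH$ be the space of pairs $X=(\bu,\psi)\in L^2$ with $\operatorname{div}\bu=0$, $v=0$ on the walls and $\int\psi=0$. The last condition is forced by the conservation of mass. Set
$$\|X\|_\cV=\|\bu\|_{H^1}+\|\psi\|_{H^2},\qquad \cV=\{X\in\cH:\ \|X\|_\cV<\infty,\ \bu=0\text{ and }\psi_y=0\text{ on the walls}\}.$$
From now on $\bu$ denotes the fluctuation of the velocity, and $\psi=\varphi-\ps$. With $\Pi$ the Leray projection and $A=-\eps\Delta+\alpha F''(\ps)$, the system becomes
\begin{equation}\label{nl}
\left\{\begin{array}{l}X_t=\tilde\cA X+B(X,X)+(0,\rho\alpha\Delta\psi^3),\qquad X(0)=X^0,\\[2pt]
\bu|_{y=0}=h_0\mathbf e_1,\quad \bu|_{y=1}=h_1\mathbf e_1,\quad \psi_y=(\Delta\psi)_y=0\text{ on the walls},\end{array}\right.
\end{equation}
where $B$ is symmetric bilinear and
\begin{align*}
\tilde\cA X&=\big(\Pi[\nu\Delta\bu-U\bu_x-U'v\,\mathbf e_1+\kappa\ps'A\psi\,\mathbf e_2],\ -U\psi_x-\ps'v+\rho\Delta A\psi\big),\\
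B(X,X)&=\big(-\Pi[\bu\cdot\nabla\bu+\eps\kappa\Delta\psi\nabla\psi],\ -\bu\cdot\nabla\psi+3\rho\alpha\Delta(\ps\psi^2)\big).
\end{align*}
Solutions are strong: they belong to $\mathbb E_T=H^1(0,T;\cH)\cap L^2(0,T;H^2\times H^4)$ on bounded intervals $(0,T)$. A \emph{signal} is a pair of real trigonometric polynomials in $(x,z)$ whose coefficients are smooth, compactly supported functions of $t$.

\begin{theorem}\label{t1}
Let $\ps$ have $n$ interfaces and satisfy \eqref{H}, as it does if $\mu_*=0$. There is $S_*\ge0$, depending only on $\nu,\kappa,\rho,\eps,\alpha,L_1,\ps$ and equal to $0$ if $n\le2$, such that the following holds whenever $|C_U|+|W|\ge S_*$.

There exist $T,\sigma,r_0,C>0$, a finite dimensional space $\cW_0$ of signals supported in $(0,T)$, and a continuous map $\mathcal K:\cV\to\cW_0$ with $\mathcal K(0)=0$, with this property. For $X^0\in\cV$, $\|X^0\|_\cV\le r_0$, system \eqref{nl} with the feedback
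\begin{equation}\label{fb}
h(t)=\mathcal K\big(X(jT)\big)(t-jT),\qquad jT\le t<(j+1)T,\quad j=0,1,\dots,
\end{equation}
has a unique global strong solution, and
\begin{equation}\label{decay}
\|X(t)\|_\cV+\|h(t)\|_{L^\infty}\le Ce^{-\sigma t}\|X^0\|_\cV^{1/2},\qquad t\ge0.
\end{equation}
\end{theorem}

Thus a stack with any number of interfaces can be stabilized in a fast enough Poiseuille flow, and also at any pressure gradient if one wall slides fast enough. Nothing is assumed about the unstable eigenvalues. The threshold $S_*$ comes from a compactness argument and is not explicit. The second theorem explains the square root in \eqref{decay} and the distinction between $n\le2$ and $n\ge3$.

\begin{theorem}\label{t2}
{\rm(i)} Let $n\ge2$. The linearization of \eqref{nl} cannot be stabilized by any tangential wall velocity or any body force in the momentum equation. For the nonlinear system there are $c>0$ and arbitrarily small $X^0\in\cV\setminus\{0\}$ such that every global strong solution, with any such controls, satisfies $\sup_t\|X(t)\|_\cV\ge c\|X^0\|_\cV^{1/2}$.

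{\rm(ii)} Let $n\ge3$, $\mu_*=0$ and $C_U=W=0$. If $L_1$ is small enough, the conclusion of Theorem \ref{t1} is false.
\end{theorem}

By (i), linear methods such as those of \cite{BT,M} cannot give Theorem \ref{t1}. We use the quadratic terms instead. A travelling wave on the walls produces a mean flux of concentration, directed down the gradient of $\ps$. Under strong shear this flux concentrates at the heights where $U$ equals the wave speed. There are at most two such heights, and with two walls we can switch one of them off. The walls can therefore stir the mixture at a chosen height. A reflection argument shows that each coarsening mode is pushed one way at some heights and the opposite way at others. The remaining unstable modes are reached through the interaction of short waves.

Several ingredients have a history. The use of quadratic terms to reach linearly uncontrollable directions, and the square-root scaling of the feedback, follow Coron and Cr\'epeau \cite{CC} and Coron, Rivas and Xiang \cite{CRX}. Part (ii) is a quadratic obstruction in the spirit of \cite{BM}. We use a lemma on quadratic maps from \cite{AS}. The absorption of waves at critical layers is classical \cite{BB}, and the proof of limiting absorption by compactness is inspired by \cite{WZZ}.

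\section{Fourier decomposition and the quadratic interactions}

Let $\cA$ be $\tilde\cA$ with homogeneous boundary conditions. It is the sum of the negative self-adjoint operator $(\nu\Pi\Delta,-\rho\eps\Delta^2)$, whose form domain is $\cV$, and a bounded operator $\cV\to\cH$. So it has compact resolvent, generates an analytic semigroup, and has maximal $L^2$ regularity. The wall data are lifted by
$$\mathbb Dh=\big((\chi_y,-\chi_x,0),0\big)\in\cH,\qquad \chi=y(1-y)^2h_0-y^2(1-y)h_1.$$
Since $\mathbb E_T\subset C([0,T];H^1\times H^2)$ and $H^2$ is an algebra contained in $L^\infty$, the nonlinear terms in \eqref{nl} are bounded multilinear maps from $\mathbb E_T$ to $L^2(0,T;\cH)$. Fix $T$ and a finite dimensional space of signals supported in $(0,T)$. By the contraction principle, if $\|X^0\|_\cV+|h|\le r$ and $r$ is small, then \eqref{nl} has a unique solution on $[0,T]$, and
\begin{equation}\label{approx}
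\|X-R\|_{\mathbb E_T}\le Cr^2,
\end{equation}
where $R$ solves the linear equation $R_t=\tilde\cA R$ with the same data.

We complexify and decompose in the modes $e^{i(kx+lz)}$, where $\bk=(k,l)\in\frac{2\pi}{L_1}\mathbb Z\times\frac{2\pi}{L_2}\mathbb Z$. We write $K=|\bk|$ and $\cL=K^2-\partial_y^2$, so that $A=\eps\cL+\alpha F''(\ps)$. The norm of $L^2(0,1)$ is $\|\cdot\|$. Let $\cA_\bk$ be the part of $\cA$ in the mode $\bk$. For $b\in\C^2$ and $s\notin\sigma(\cA_\bk)$, let $R_\bk(s)b$ be the solution of $sR=\tilde\cA R$ in this mode with wall data $be^{i(kx+lz)}$. It is meromorphic in $s$ and grows at most polynomially on vertical lines. For $\bk\ne0$, eliminating the pressure gives
\begin{equation}\label{os}
\left\{\begin{array}{l}
(s+ikU+\nu\cL)\cL v+ikU''v=\kappa K^2\ps'A\psi,\\[2pt]
(s+ikU+\rho\cL A)\psi=-\ps'v,\\[2pt]
v=\psi'=\psi'''=0\ \text{ at }y=0,1,
\end{array}\right.
\end{equation}
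together with $(v'(0),v'(1))=-ikb$ and
\begin{equation}\label{sq}
ku+lw=iv',\qquad (s+ikU+\nu\cL)(lu-kw)=-lU'v.
\end{equation}

An \emph{unstable functional} of mode $\bk$ is a nonzero functional
$$\zeta X=\frac1{L_1L_2}\int\big(\bu\cdot\bZ(y)+\psi\,\Phi(y)\big)e^{-i(kx+lz)}\,dx\,dy\,dz$$
such that $\zeta\cA=\lambda\zeta$ with $\Re\lambda\ge0$. The pairing is bilinear. The functions $\bZ=(Z_1,Z,Z_3)$ and $\Phi$ are smooth, $\operatorname{div}\bZ=0$, and $\bZ=0$, $\Phi'=\Phi'''=0$ on the walls. On these functions, $\nabla$ means $(-ik,\partial_y,-il)$. If $X_1,X_2$ have modes $\bk_1,\bk_2$ with $\bk_1+\bk_2=\bk$, integration by parts gives
\begin{equation}\label{bil}
\begin{aligned}
2\zeta B(X_1,X_2)=\int_0^1\Big[&(\bu_1\otimes\bu_2+\bu_2\otimes\bu_1):\nabla\bZ+(\psi_1\bu_2+\psi_2\bu_1)\cdot\nabla\Phi\\
&+\eps\kappa(\nabla\psi_1\otimes\nabla\psi_2+\nabla\psi_2\otimes\nabla\psi_1):\nabla\bZ+6\rho\alpha\ps\psi_1\psi_2\Delta\Phi\Big]dy.
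\end{aligned}
\end{equation}
The aim of this section is to show that the responses to wall motion act, through \eqref{bil}, on every unstable functional. We first describe short waves. Put $c_*=\ps''(0)\neq0$ and, for $a>0$,
$$f_a(Y)=\int_0^Ye^{-(Y-t)}e^{-at}\,dt,\qquad\text{so that}\quad f_a'=-f_a+e^{-aY},\quad f_1=Ye^{-Y}.$$
Let $\Theta_a$ be the decaying solution of $\rho\eps(1-\partial_Y^2)^2\Theta_a=Yf_a$ on $(0,\infty)$ with $\Theta_a'(0)=\Theta_a'''(0)=0$. It is positive, because the Neumann Green function of $1-\partial_Y^2$ is positive.

\begin{lemma}\label{wall}
Fix $\iota=\pm1$, $a>0$, $s_0\in\C$ and a wave vector $(k_0,l)$. Let $\bk=(\iota N+k_0,l)$ and $s=\nu(a^2-1)N^2+s_0$, where $N\to\infty$ in $\frac{2\pi}{L_1}\mathbb N$. Then $s\notin\sigma(\cA_\bk)$ for large $N$. As functions of $Y=Ny$, the components of $R_\bk(s)(1,0)$ satisfy
$$|u|+|v|+N|w|+N^5|\psi|+N^5|\psi_Y|\le Ce^{-cY},$$
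and, locally uniformly in $Y\geq0$,
$$(u,\ v,\ Nw,\ N^5\psi)\longrightarrow(f_a',\ -i\iota f_a,\ -\iota lf_a,\ i\iota c_*\Theta_a).$$
\end{lemma}

\begin{proof}
With $\Psi=N^5\psi$, system \eqref{os} reads, on $(0,N)$,
$$(a^2-\partial_Y^2)(1-\partial_Y^2)v=O(N^{-1})v+O(N^{-5})\Psi,\qquad
\rho\eps(1-\partial_Y^2)^2\Psi=-N\ps'(Y/N)v+O(N^{-1})\Psi.$$
Here $O(N^{-j})$ denotes a second order operator with coefficients of that size. Moreover $v_Y(0)=-ik/N\to-i\iota$ and $|N\ps'(Y/N)|\le CY$.

The two left sides are coercive in $H^2$, uniformly in $N$, under clamped and Neumann conditions respectively. They remain so after conjugation by a weight $m_c$ that is comparable to $e^{cY}$, constant near the endpoints, and satisfies $|m_c'|+|m_c''|\le Ccm_c$, provided $c$ is small. After lifting $v_Y(0)$, we obtain
$$\|m_cv\|_{H^2}\le C\big(|v_Y(0)|+N^{-5}\|m_c\Psi\|_{H^2}\big),\qquad \|m_c\Psi\|_{H^2}\le C\|Ym_cv\|_{L^2}.$$
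Since $Y\le N$, this bounds $m_cv$ in $H^2$. The second estimate, with $c/2$ in place of $c$, then bounds $m_{c/2}\Psi$ in $H^2$. In the same way \eqref{sq} bounds $m_c(lu-kw)$ in $H^1$. For zero wall data these estimates give the zero solution, so $s\notin\sigma(\cA_\bk)$.

The limit problems on $(0,\infty)$ have unique decaying solutions. Hence $v\to-i\iota f_a$ and $\Psi\to i\iota c_*\Theta_a$ in $C^1_{loc}$, and $lu-kw\to le^{-aY}$ locally uniformly. The assertions on $u,w$ follow from $K^2u=ikv'+l(lu-kw)$ and $K^2w=ilv'-k(lu-kw)$.
\end{proof}

\noindent\textbf{1. The case $(k,l)\ne(0,0)$.} For these modes it will be enough that \eqref{bil} does not vanish.

\begin{lemma}\label{nonmean}
Let $\zeta$ be an unstable functional of mode $\bk\ne0$ with eigenvalue $\lambda$, and let $b=(1,0)$. There are $\bk_1,\bk_2$ with $\bk_1+\bk_2=\bk$ such that the meromorphic function
$$s\mapsto\zeta B\big(R_{\bk_1}(s)b,\ R_{\bk_2}(\lambda-s)b\big)$$
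is not identically zero.
\end{lemma}

\begin{proof}
The velocity part of $\zeta\cA=\lambda\zeta$ is, up to a gradient,
$$\lambda\bZ=\nu\Delta\bZ-ikU\bZ-(U'Z_1+\ps'\Phi)\mathbf e_2.$$
Thus $(\lambda+ikU+\nu\cL)(lZ_1-kZ_3)=0$ with Dirichlet conditions. As $\Re\lambda\ge0$, we get $lZ_1=kZ_3$, and therefore
$$Z_1=-ikZ'/K^2,\qquad Z_3=-ilZ'/K^2.$$
Eliminating the gradient gives
\begin{equation}\label{adj}
\nu Z''''+K^2\ps'\Phi=O(|Z|+|Z'|+|Z''|).
\end{equation}
The pair $(Z,\Phi)$ solves a regular linear differential system with analytic coefficients, so it is analytic on $[0,1]$. By \eqref{adj}, $Z\equiv0$ would imply $\zeta=0$. Hence $Z'=z_0y^d+O(y^{d+1})$ with $d\ge1$ and $z_0\neq0$. We normalize $\zeta$ so that $z_0=1$. If $d\ge4$, then \eqref{adj} yields
\begin{equation}\label{phi}
c_*\Phi=-c_dy^{d-4}+O(y^{d-3}),\qquad c_d>0.
\end{equation}
For every $d$, then, $\Phi=O(y^{(d-4)_+})$, $\nabla\Phi=O(y^{(d-5)_+})$ and $\Delta\Phi=O(y^{(d-6)_+})$.

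Take $\bk_1=(N+k,l)$ and $\bk_2=(-N,0)$, with frequencies as in Lemma \ref{wall}, to be specified. The last two terms of \eqref{bil} contribute $O(N^{-8-d})$ and $O(N^{-11-(d-6)_+})$, and both are $o(N^{-d-1})$. The second term contributes $O(N^{-6-(d-5)_+})$. This is $O(N^{-d-1})$, and it is $o(N^{-d-1})$ if $d\le4$.

\smallskip
\noindent\textbf{Case a) $k\ne0$.} Take $s=\nu N^2/2$. The two waves have parameters $a_1=\sqrt{3/2}$ and $a_2=\sqrt{1/2}$. All entries of $\nabla\bZ$ except $Z_1'$ and $Z_3'$ are $O(y^d)$, and $w_j=O(N^{-1})$. So the leading part of \eqref{bil} is $\int(v_1u_2+v_2u_1)Z_1'\,dy$, and
$$2N^d\zeta B\longrightarrow\frac{kd}{K^2}\int_0^\infty(f_{a_1}'f_{a_2}-f_{a_1}f_{a_2}')Y^{d-1}dY.$$
The limit is not zero, since
$$f_{a_1}'f_{a_2}-f_{a_1}f_{a_2}'=\int_0^Ye^{-(Y-t)}\big(e^{-a_1Y-a_2t}-e^{-a_2Y-a_1t}\big)dt<0.$$

\noindent\textbf{Case b) $k=0$.} Take $s=\lambda/2$, so that $a_1=a_2=1$. Now $Z_1=0$, $Z_3=-iZ'/l$ and $w_2=0$. The first term of \eqref{bil} is $\int[2v_1v_2Z'+w_1v_2(Z_3'-ilZ)]dy$. Multiplied by $N^{d+1}$, it tends to
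$$\int_0^\infty f_1^2\,(2Y^d-d\,Y^{d-1})\,dY=\frac{(d+1)!}{2^{d+1}}>0.$$
This finishes the proof if $d\le4$. If $d\ge5$, the second term of \eqref{bil} equals $\int(\psi_1v_2+\psi_2v_1)\Phi'dy+o(N^{-d-1})$. Multiplied by $N^{d+1}$, it tends by \eqref{phi} to
$$2c_d(d-4)\int_0^\infty\Theta_1f_1Y^{d-5}dY>0.$$
The two limits have the same sign, so their sum is not zero.
\end{proof}

\noindent\textbf{2. The case $k=l=0$.} This mode contains the coarsening instability. Here $v=0$, the horizontal velocity solves the heat equation, and the concentration evolves by
$$\psi_t=\rho(A_0\psi)'',\qquad A_0=-\eps\partial_y^2+\alpha F''(\ps).$$
On functions of mean zero, this generator is self-adjoint for the norm $\|\int_0^y\psi\|$. Its quadratic form is $-\rho\,\mathfrak a$, where
$$\mathfrak a(\psi)=\int_0^1\big(\eps\psi'^2+\alpha F''(\ps)\psi^2\big)dy.$$
So its eigenvalues are real and semisimple. A real unstable functional of mode $0$ has $\bZ=0$ and a nonconstant $\Phi$ with
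\begin{equation}\label{meanadj}
\rho A_0\Phi''=\lambda\Phi+\text{const},\qquad \Phi'=\Phi'''=0\text{ at }y=0,1,\qquad\lambda\ge0.
\end{equation}
For $X$ in a single Fourier mode, \eqref{bil} becomes
\begin{equation}\label{q}
q_\zeta(X):=\zeta B(X,\overline X)=\int_0^1\big(\Re(\psi\bar v)\,\Phi'+3\rho\alpha\ps\Phi''|\psi|^2\big)dy.
\end{equation}

\begin{lemma}\label{mean}
{\rm(a)} If $\mu_*=0$, then \eqref{H} holds.

{\rm(b)} Assume \eqref{H}, and let $\Phi$ be a real nonconstant solution of \eqref{meanadj}. Then $n\geq2$, and $\ps'\Phi'$ takes both signs in $(0,1)$. If $n=2$, then $\ps'\Phi'$ is odd about $y=\frac12$.
\end{lemma}

\begin{proof}
(a) We work on $(0,\frac1n)$. The maximum principle gives $a:=|\ps(0)|<1$ and $|\ps|<1$. The first integral $\eps\ps'^2=2\alpha(F(\ps)-F(a))$ shows that $\ps$ is odd about the midpoint. It also gives the second of the identities
$$A_0\ps=2\alpha\ps^3,\qquad A_0(1-\ps^2)=-\alpha(1-a^2)^2.$$
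The second Neumann eigenfunction of $A_0$ is odd about the midpoint and vanishes only there. Pairing it with the first identity shows that its eigenvalue is positive. Hence the quadratic form of $A_0$ cannot be nonpositive on a plane. By the second identity, the form is negative on $1-\ps^2$, and every $\chi$ of mean zero is orthogonal to $1-\ps^2$ for this form. So the form is positive on every such $\chi\neq0$.

(b) Extend $\ps$ and $\Phi$ as even functions on $\R/2\mathbb Z$. They still solve their equations. The function $\ps$ is invariant under the finite group generated by $y\mapsto-y$ and $y\mapsto y+\frac2n$. The sum $\tilde\Phi=\sum_g\Phi\circ g$ over this group solves the equation in \eqref{meanadj}, and is even about $0$ and $\frac1n$. Hence $\chi=\tilde\Phi''$ has mean zero on $(0,\frac1n)$, satisfies Neumann conditions there, and
$$\rho\int_0^{1/n}\chi A_0\chi\,dy=-\lambda\int_0^{1/n}\tilde\Phi'^2dy\le0.$$
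By \eqref{H}, $\chi=0$, so $\tilde\Phi'=0$. Consequently
$$\sum_g(\ps'\Phi')\circ g=\ps'\tilde\Phi'=0.$$
Since $\ps'\Phi'$ is even and not identically zero, all three assertions follow.
\end{proof}

To use this change of sign we must concentrate the flux $\Re(\psi\bar v)$ at a chosen height. The next lemma is the tool. Fix $k>0$ and $\gamma\ge0$, and let $\cL=k^2-\partial_y^2$. Put
$$D_1=\gamma+\nu\cL\quad(f=0\text{ at }y=0,1),\qquad D_2=\gamma+\rho\cL A\quad(f'=f'''=0\text{ at }y=0,1).$$
Let $V_\eta\to V$ in $C^\infty([0,1];\R)$ along a sequence $\eta\downarrow0$. Suppose that the zeros $y_1,\dots,y_J$ of $V$ are simple and lie in the interior of a closed interval $I\subset(0,1)$. Let $\cY$ be the Hilbert space of $g\in L^2(0,1)$ with $g|_I\in H^1(I)$. For $g\in\cY$, the functional $g/(V-i0)\in\cY^*$ is
$$\phi\longmapsto\mathrm{p.v.}\!\int_0^1\frac{g\phi}{V}\,dy+i\pi\sum_j\frac{g(y_j)\phi(y_j)}{|V'(y_j)|}.$$

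\begin{lemma}\label{lap}
Let $m\in\{1,2\}$ and $\delta=\eta^{1/(2m+1)}$. For small $\eta$ the inverse $G^m_\eta=(V_\eta-i\eta D_m)^{-1}$ exists, and
\begin{equation}\label{res}
\delta\|G_\eta^mg\|+\delta^{m+1}\|G_\eta^mg\|_{H^m}+\|G_\eta^m(V_\eta g)\|\le C\|g\|.
\end{equation}
If $g_\eta\rightharpoonup g$ in $\cY$, then $G^m_\eta g_\eta\to g/(V-i0)$ weakly in $\cY^*$ and strongly in $H^{-1}(0,1)$.
\end{lemma}

\begin{proof}
Let $(V_\eta-i\eta D_m)f=g$. Set $M_1=\delta^{m+1}\|f\|_{H^m}$ and $M=\delta\|f\|+M_1$. Testing with $f$, taking imaginary parts and using G\aa rding's inequality, we get
$$M_1^2\le C(\|g\|M+\delta^{2m}M^2).$$
Next test with $\tilde V_\eta f$, where $\tilde V_\eta$ is a smooth function with $\tilde V_\eta/V_\eta$ between two positive constants, and $\tilde V_\eta$ is constant near the walls. Take real parts. The highest order term drops out, and
$$\|V_\eta f\|^2\le C\big(\|g\|^2+\eta\|f\|_{H^m}\|f\|_{H^{m-1}}\big)\le C(\|g\|^2+M_1M).$$
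Finally $M\le C(\|V_\eta f\|+M_1)$. Indeed, $|V_\eta|\ge c\delta$ at distance at least $\delta$ from its zeros, and near a zero one uses the scaled Poincar\'e inequality
$$\|f\|_{L^2(-\delta,\delta)}\le C\big(\|f\|_{L^2(\delta,2\delta)}+\delta^m\|f^{(m)}\|_{L^2(-\delta,2\delta)}\big).$$
The three estimates give $M+\|V_\eta f\|\le C\|g\|$. The same holds for the adjoint operator. This proves invertibility and, by duality for the last term, \eqref{res}. We now write $G_\eta=G_\eta^m$.

If $w_\eta\rightharpoonup w$ in $L^2$, then
\begin{equation}\label{weak}
G_\eta(V_\eta w_\eta)\rightharpoonup w\quad\text{in }L^2,
\end{equation}
because this sequence is bounded and each weak limit point $f$ satisfies $Vf=Vw$. Let $y_{j,\eta}$ be the zeros of $V_\eta$. Let $\chi_j$ be cutoffs with disjoint supports inside $I$, equal to $1$ near $y_j$. By Hardy's inequality,
$$g_\eta=\sum_jg_\eta(y_{j,\eta})\chi_j+V_\eta w_\eta,$$
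where $w_\eta$ converges weakly in $L^2$ and $g_\eta(y_{j,\eta})\to g(y_j)$. By \eqref{weak}, it remains to treat $g_\eta=\chi_j$.

Put $\xi=y-y_{j,\eta}$ and $a=V_\eta'(y_{j,\eta})$, and let $c_m(-\partial_y^2)^m$ be the principal part of $D_m$. The function
$$f_\eta=\delta^{-1}\Xi(\xi/\delta),\qquad \Xi(Y)=i\int_0^\infty\exp\Big(-iaYt-\frac{c_ma^{2m}t^{2m+1}}{2m+1}\Big)dt,$$
solves $(a\xi-i\eta c_m(-\partial_y^2)^m)f_\eta=1$. Integration by parts gives $\Xi=1/(aY)+O(Y^{-2})$ and $\Xi^{(p)}=O(|Y|^{-1-p})$ at infinity. Hence
$$(V_\eta-i\eta D_m)(\chi_jf_\eta)=\chi_j+V_\eta\tilde w_\eta+r_\eta,\qquad \tilde w_\eta=\chi_j\Big(1-\frac{a\xi}{V_\eta}\Big)f_\eta,$$
where $\tilde w_\eta$ is uniformly bounded and $\|r_\eta\|\le C\eta\|f_\eta\|_{H^{2m-1}}\le C\delta^{3/2}$. By \eqref{res},
$$G_\eta\chi_j=\chi_jf_\eta-G_\eta(V_\eta\tilde w_\eta)+O_{L^2}(\delta^{1/2}).$$
Let $V_j=V'(y_j)(y-y_j)$. The integral formula shows that $f_\eta\to1/(V_j-i0)$ in distributions, and locally uniformly away from $y_j$. The primitives of $\chi_jf_\eta$ are bounded by $C(1+|\log|\xi||)$, so they converge in $L^2$. Thus $\chi_jf_\eta$ converges strongly in $\cY^*$. Also $\tilde w_\eta\to\chi_j(1/V_j-1/V)$ in $L^2$. By \eqref{weak}, $G_\eta\chi_j\to\chi_j/(V-i0)$ in the required senses.
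\end{proof}

We can now prove the key lemma.

\begin{lemma}\label{key}
Assume \eqref{H}. There is $S_*\ge0$ as in Theorem \ref{t1}, equal to $0$ if $n\le2$, such that the following holds for $|C_U|+|W|\ge S_*$. For each real unstable functional $\zeta$ of mode $0$, with eigenvalue $\lambda$, there are $\bk\ne0$, $b\in\C^2$ and $s\notin\sigma(\cA_\bk)$ such that
$$\Re s=\lambda/2,\qquad q_\zeta\big(R_\bk(s)b\big)>0.$$
\end{lemma}

\begin{proof}
If $n=1$ there is no such $\zeta$. If $n=2$, the analytic function $\ps'\Phi'$ is odd about $\frac12$, so it is negative near one wall. Lemma \ref{wall} applies equally after the reflection $y\mapsto1-y$, so we may suppose that this wall is $y=0$. Then $\Phi'=cy^j+O(y^{j+1})$ with $j\geq1$ and $cc_*<0$. By Lemma \ref{wall} and \eqref{q},
$$N^{6+j}q_\zeta\big(R_{(N,0)}(\lambda/2)(1,0)\big)\longrightarrow-cc_*\int_0^\infty\Theta_1f_1Y^jdY>0.$$

For general $n$, suppose that the assertion fails along a sequence with $S=|C_U|+|W|\to\infty$, for functionals given by $\Phi_S$. Problem \eqref{meanadj} does not involve $U$. It has finitely many eigenvalues $\lambda\ge0$, each of finite multiplicity. After normalization and extraction, $\lambda$ is fixed, $\Phi_S$ converges smoothly to a nonconstant solution $\Phi$, and $U/S$ converges to a nonconstant polynomial $U_0$ of degree at most two.

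\smallskip
\noindent\textbf{Step I. Choice of the wave.} By Lemma \ref{mean} we can choose $y_1\in(0,1)$ with
$$\ps'(y_1)\Phi'(y_1)<0,$$
and such that $U_0(y_1)$ is neither a critical value nor a boundary value of $U_0$. Then $V=U_0-U_0(y_1)$ has $J\in\{1,2\}$ zeros in $[0,1]$, all simple and interior. Take $\bk=(k,0)$ with $k=2\pi/L_1$. Choose real numbers $c_S\to U_0(y_1)$ such that $s=\lambda/2-ikSc_S\notin\sigma(\cA_\bk)$. Put
$$\eta=\frac1{kS},\qquad V_\eta=\frac US-c_S,\qquad\gamma=\frac\lambda2,\qquad\omega=\cL v.$$
System \eqref{os} becomes
\begin{equation}\label{cl}
\big(V_\eta-i\eta(\gamma+\nu\cL)\big)\omega=-V_\eta''v-i\eta\kappa k^2\ps'A\psi,\qquad\psi=i\eta G^2_\eta(\ps'v),\qquad v=\cL^{-1}\omega,
\end{equation}
where $\cL^{-1}$ is the Dirichlet inverse. No boundary condition on $\omega$ is needed. Indeed, every solution of \eqref{cl}, completed by $u=iv'/k$ and $w=0$, equals $R_\bk(s)b$ for $b=\frac ik(v'(0),v'(1))$. By \eqref{res},
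\begin{equation}\label{psi}
\|\psi\|\le C\eta^{4/5}\|v\|,\qquad\|\psi\|_{H^2}\le C\eta^{2/5}\|v\|.
\end{equation}

\noindent\textbf{Step II. Wall layers.} Let $\beta^2=iV_\eta(0)/\nu$ with $\Re\beta>0$. Let $P_0$ be the quadratic polynomial with $P_0(0)=0$ and $i\nu(P_0''-2\beta P_0')=-V_\eta'(0)Y$. Set
$$\omega_1=\beta^2\eta^{-1}\big(1+\sqrt\eta\,P_0(Y)\big)e^{-\beta Y},\qquad Y=y/\sqrt\eta.$$
In the residual $r_1=(V_\eta-i\eta(\gamma+\nu\cL))\omega_1$, the terms of order $\eta^{-1}$ and $\eta^{-1/2}$ cancel. So $|r_1|+|\partial_Yr_1|\le Ce^{-cY}$, and $r_1\to0$ in $\cY$. The Green function of $\cL$ is
$$\frac{\sinh(k\min(y,y'))\,\sinh(k(1-\max(y,y')))}{k\sinh k}\le Cy'.$$
Also $\int y|\omega_1|\,dy\le C$ and $\int y\omega_1\,dy\to1$. Thus $\cL^{-1}\omega_1$ is uniformly bounded and converges in $C^1_{loc}(0,1)$ to $\sinh k(1-y)/\sinh k$. By Lemma \ref{lap},
$$e_{1,\eta}:=\cL^{-1}(\omega_1-G^1_\eta r_1)\longrightarrow e_1:=\frac{\sinh k(1-y)}{\sinh k}\quad\text{in }\cY.$$
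The same construction at the upper wall gives $e_{2,\eta}\to e_2:=\sinh ky/\sinh k$. The functions $\cL e_{j,\eta}$ are annihilated by $V_\eta-i\eta(\gamma+\nu\cL)$.

\smallskip
\noindent\textbf{Step III. Prescribing $v$ at the critical heights.} With $\psi=i\eta G^2_\eta(\ps'v)$, define
\begin{gather*}
\mathcal N_\eta v=\cL^{-1}G^1_\eta\big(V_\eta''v+i\eta\kappa k^2\ps'A\psi\big),\\
\mathcal T_\eta(v,a)=\Big(v+\mathcal N_\eta v-\sum_{j=1}^Ja_je_{j,\eta},\ \big(v(y_j)\big)_{j=1}^J\Big).
\end{gather*}
The operator $\mathcal T_\eta$ is a compact perturbation of the identity of $\cY\times\C^J$. If its first component vanishes, then $v$ gives a solution of \eqref{cl}. By Lemma \ref{lap} and \eqref{psi}, $v_\eta\rightharpoonup v$ in $\cY$ implies
$$\mathcal N_\eta v_\eta\longrightarrow \mathcal N_0v:=\cL^{-1}\frac{V''v}{V-i0}\quad\text{strongly in }H^1_0\subset\cY.$$
Let $\mathcal T_0$ be defined with $\mathcal N_0$ and $e_j$. It follows that a bounded sequence $(v_\eta,a_\eta)$ whose images under $\mathcal T_\eta$ converge has a strongly convergent subsequence, and the limit solves the corresponding equation for $\mathcal T_0$.

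We claim that $\mathcal T_0$ is injective. Let $\mathcal T_0(v,a)=0$. Since $v$ vanishes at the zeros of $V$, we have $f=v/V\in L^2$ and $\cL v=-V''f$. Therefore $v\in H^2$, $f\in H^1$, and
$$-(V^2f')'+k^2V^2f=0,\qquad V^2f'=Vv'-V'v=0\ \text{ at each }y_j.$$
If $J=2$, multiply by $\bar f$ and integrate between the two zeros. If $J=1$, then $f(1)=0$, and we integrate over $(y_1,1)$. In both cases $f=0$ on that interval, so $f(y_j)=0$ for each $j$. Beyond $y_j$ we have $f'=k^2V^{-2}\int_{y_j}^yV^2f$. Hence $|f'(y)|$ is bounded by a constant times the maximum of $|f|$ between $y_j$ and $y$, and Gronwall's lemma gives $f=0$. Thus $v=0$, and then $a=0$.

Consequently $\mathcal T_\eta$ is invertible for small $\eta$, with uniformly bounded inverse. So there are solutions $(v_\eta,\psi_\eta)$ of \eqref{cl} with $v_\eta(y_1)=1$, and with $v_\eta(y_2)=0$ if $J=2$. Along a subsequence, $v_\eta\to v$ in $\cY$.

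\smallskip
\noindent\textbf{Step IV. The flux.} By \eqref{psi}, $\|\psi_\eta\|^2=o(\eta)$. Lemma \ref{lap} and \eqref{q} now give
$$\frac{q_\zeta}\eta=\Re\Big(i\int_0^1G^2_\eta(\ps'v_\eta)\,\bar v_\eta\Phi_S'\,dy\Big)+o(1)\longrightarrow-\pi\sum_{j=1}^J\frac{(\ps'\Phi'|v|^2)(y_j)}{|V'(y_j)|}=-\pi\frac{\ps'(y_1)\Phi'(y_1)}{|V'(y_1)|}>0.$$
This contradicts the choice of the sequence.
\end{proof}

\section{Design of the feedback}

In this section \eqref{H} holds and $|C_U|+|W|\ge S_*$. Let $P$ be the spectral projection of $\cA$ for $\{\Re\lambda\ge0\}$, and let $E$ be its real, finite dimensional range. Solutions of the linear system satisfy
$$(PR)_t=\cA PR+\mathbb Bh,\qquad\mathbb B=P\tilde\cA\mathbb D-\cA P\mathbb D.$$
Let $E_c$ be the smallest $\cA$-invariant subspace that contains $\mathbb Bh$ for all pairs $h$ of trigonometric polynomials. The quotient $E_0=E/E_c$ is the unstable part that is not linearly controllable. Let $\pi_0:\cH\to E_0$ be $P$ followed by the quotient map, and let $\Lambda$ be the operator induced by $\cA$ on $E_0$. The translations of $\mathbb T$ act on $E_0$ and commute with $\Lambda$. For solutions of \eqref{nl},
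\begin{equation}\label{quot}
(\pi_0X)_t=\Lambda\pi_0X+\pi_0B(X,X)+\pi_0(0,\rho\alpha\Delta\psi^3).
\end{equation}

For a signal $h$, let $R_h$ be the solution of the linear system that vanishes for $t\ll0$. Let $\cW$ be the space of signals for which $PR_h=0$ when $t\gg0$. For $h\in\cW$, $R_h$ decays exponentially. Since $e^{-t\Lambda}$ grows at most polynomially as $t\to+\infty$, we can define the quadratic map
$$Q:\cW\to E_0,\qquad Q(h)=\int_\R e^{-t\Lambda}\pi_0B(R_h,R_h)\,dt.$$
It commutes with translations of $\mathbb T$, and $Q(h(\cdot+t_0))=e^{t_0\Lambda}Q(h)$.

The \emph{positive index} of a real quadratic form is the supremum of the dimensions of the subspaces on which it is positive definite. It is subadditive, and lower semicontinuous under pointwise convergence. We use the following result \cite[Lemma 20.8]{AS}: \emph{if $Q:\R^N\to\R^m$ is a homogeneous quadratic map and $\theta Q$ has positive index at least $m$ for every covector $\theta\ne0$, then there is $h$ such that $Q(h)=0$ and $dQ(h)$ is onto.}

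\begin{lemma}\label{zero}
There is $h_*\in\cW$ such that $Q(h_*)=0$ and $dQ(h_*):\cW\to E_0$ is onto.
\end{lemma}

\begin{proof}
If $E_0=\{0\}$, take $h_*=0$. Otherwise it suffices to show that $\theta Q$ has infinite positive index for every $\theta\in E_0^*\setminus\{0\}$. Indeed, compactness of the unit sphere of $E_0^*$ then gives a finite dimensional subspace of $\cW$ to which the quoted result applies.

\smallskip
\noindent\textbf{Step I. Eigenvectors.} Let $\theta$ be a joint eigenvector of $\Lambda$ and the translations in the complexification of $E_0^*$. Then $\zeta=\theta\pi_0$ is an unstable functional, of mode $\bk$ and eigenvalue $\lambda$, say. Let $\mathfrak p$ be the characteristic polynomial of $\cA|_E$. For $g_j\in C_c^\infty(\R)$, the complex signals
$$h^{(j)}=\mathfrak p(\partial_t)g_j(t)\,b_je^{i(k_jx+l_jz)}$$
belong to $\cW+i\cW$, by the Cayley--Hamilton theorem. The Laplace transform of $R_{h^{(j)}}$ is $\mathfrak p(s)\hat g_j(s)R_{\bk_j}(s)b_j$, which has no poles in $\Re s\ge0$. By Parseval's formula, the bilinear form associated with $\theta Q$ satisfies
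\begin{equation}\label{pars}
\theta Q(h^{(1)},h^{(2)})=\frac1{2\pi}\int_\R\hat g_1(s)\hat g_2(\lambda-s)\,\mathfrak p(s)\mathfrak p(\lambda-s)\,\zeta B\big(R_{\bk_1}(s)b_1,R_{\bk_2}(\lambda-s)b_2\big)d\tau,
\end{equation}
where $s=\lambda/2+i\tau$. The factor multiplying $\hat g_1\hat g_2$ is continuous and polynomially bounded. The functions $\tau\mapsto\hat g(\lambda/2\pm i\tau)$ are dense in the Schwartz space. So they approximate any finite family of bump functions with disjoint supports in a given interval.

If $\bk\ne0$, Lemma \ref{nonmean} provides an interval on which the factor does not vanish. Hence $\theta Q$ has infinite rank. If $\bk=0$ and $\theta$ is real, take $h=h^{(1)}+\overline{h^{(1)}}$ with $\bk_1\neq0$. Then \eqref{pars} gives
$$\theta Q(h)=\frac1\pi\int_\R|\mathfrak p(s)\hat g_1(s)|^2\,q_\zeta\big(R_{\bk_1}(s)b_1\big)\,d\tau.$$
By Lemma \ref{key}, we can choose $\bk_1,b_1$ so that $q_\zeta>0$ on an interval. Hence $\theta Q$ has infinite positive index.

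\smallskip
\noindent\textbf{Step II. General covectors.} Suppose that $\theta\ne0$ and that $\theta Q$ has finite positive index. Only finitely many Fourier modes occur in $E_0$. So the average of $\theta$ over a suitable finite subgroup of $\mathbb T$ is its component $\theta_0$ of mode $0$. By subadditivity, $\theta_0Q$ has finite positive index.

Suppose that $\theta_0\ne0$. On mode $0$, $\Lambda$ is diagonalizable with real eigenvalues. Let $\lambda$ be the largest one that occurs in $\theta_0$. As $t\to+\infty$, the covectors $e^{-\lambda t}\theta_0e^{t\Lambda}$ converge to a real eigenvector of mode $0$. By invariance under time shifts, the corresponding forms all have the same finite positive index. By lower semicontinuity this contradicts Step I.

Hence $\theta_0=0$, so $-\theta$ is a finite sum of translates of $\theta$. Then $-\theta Q$ also has finite positive index, and $\theta Q$ has finite rank. The covectors whose forms have finite rank thus form a nonzero subspace, invariant under $\Lambda$ and the translations. Its complexification contains a joint eigenvector, which can be taken real if its mode is $0$. This again contradicts Step I.
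\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{t1}.}}
Choose a finite dimensional space $\cW_1\subset\cW$ that contains $h_*$ and on which $dQ(h_*)$ is onto. After a shift in time, its elements are supported in some interval $(0,T_0)$. By Kalman's criterion on $E_c$, there is a bounded linear map $\Gamma$ of finite rank from $\cV\cap\ker\pi_0$ to signals supported in $(0,T_0)$, such that the linear solution with datum $R^0$ and control $\Gamma R^0$ satisfies $PR(T_0)=0$.

For $R^0\in\cV\cap\ker\pi_0$ and $h\in\cW_1$, let $R$ be the linear solution with datum $R^0$ and control $\Gamma R^0+h$. Then $\pi_0R\equiv0$, and $R$ decays exponentially, uniformly on bounded sets of $(R^0,h)$. For $\xi^0\in E_0$, set
$$\mathcal J(R^0,\xi^0,h)=\xi^0+\int_0^\infty e^{-t\Lambda}\pi_0B(R,R)\,dt.$$
This is a continuous polynomial map, and $\mathcal J(0,0,\cdot)=Q$. By Lemma \ref{zero} and the implicit function theorem, there are $a>0$ and a bounded continuous map $\mathsf h$, with values in $\cW_1$, such that
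$$\mathcal J\big(R^0,\xi^0,\mathsf h(R^0,\xi^0)\big)=0\qquad\text{whenever }\ \|R^0\|_\cV+|\xi^0|^{1/2}\le a.$$
With this choice of $h$, the solution of $\xi_t=\Lambda\xi+\pi_0B(R,R)$, $\xi(0)=\xi^0$, is
$$\xi(t)=-\int_t^\infty e^{(t-t')\Lambda}\pi_0B(R,R)(t')\,dt'.$$
It too decays exponentially, uniformly in $(R^0,\xi^0)$. We fix $T>T_0$ so large that, for all these data,
\begin{equation}\label{contr}
\|R(T)\|_\cV+|\xi(T)|^{1/2}\le a/4.
\end{equation}

Let $\jmath:E_0\to E$ be a linear right inverse of $\pi_0$, and put
$$|X|_*=\|X-\jmath\pi_0X\|_\cV+|\pi_0X|^{1/2}.$$
Each $X^0\in\cV\setminus\{0\}$ can be written uniquely as
$$X^0=rR^0+r^2\jmath\xi^0,\qquad r=|X^0|_*/a,\qquad\pi_0R^0=0,\qquad\|R^0\|_\cV+|\xi^0|^{1/2}=a.$$
We define
$$\mathcal K(X^0)=r\big(\Gamma R^0+\mathsf h(R^0,\xi^0)\big),\qquad\mathcal K(0)=0.$$
This map is continuous, takes values in $\cW_0=\cW_1+\operatorname{Ran}\Gamma$, and satisfies $|\mathcal K(X^0)|\le Cr$.

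For small $r$, the solution of \eqref{nl} with control $\mathcal K(X^0)$ exists on $[0,T]$, and $X=rR+O(r^2)$ in $\mathbb E_T$ by \eqref{approx}. Inserting this in \eqref{quot} gives $\pi_0X(T)=r^2\xi(T)+O(r^3)$. The control vanishes near $T$, so $X(T)\in\cV$. By \eqref{contr},
$$|X(T)|_*\le\frac{ra}4+Cr^{3/2}\le\frac12|X^0|_*.$$
Iterating, we obtain a global solution of \eqref{nl}, \eqref{fb} with $|X(jT)|_*\le2^{-j}|X^0|_*$. On $[jT,(j+1)T]$, the state and the control are bounded by $C|X(jT)|_*$. Since $|X^0|_*\le C\|X^0\|_\cV^{1/2}$ for small data, \eqref{decay} follows with $\sigma=T^{-1}\log2$. \hfill$\Box$

\section{The obstructions}

\noindent\textit{\textbf{Proof of Theorem \ref{t2}.}}
\textbf{(i)} We use the test function of the classical instability argument, cf.\ \cite{CGS}. The function $\chi=\ps'\mathbf 1_{(0,2/n)}$ belongs to $H^1$ and has mean zero. Since $A_0\ps'=0$, we have $\mathfrak a(\chi)=0$. If $\mathfrak a$ were nonnegative on functions of mean zero, $\chi$ would be a minimizer and would satisfy the natural condition $\chi'(0)=0$. But $\chi'(0)=c_*\ne0$. So there is a real eigenfunction,
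$$\rho(A_0\psi_e)''=\lambda\psi_e,\qquad\lambda>0.$$
The function $\Phi=A_0\psi_e$ defines an unstable functional $\zeta$ of mode $0$, with $\zeta(0,\psi_e)=\mathfrak a(\psi_e)<0$. For any divergence-free velocity tangent to the walls, the concentration equation alone gives
\begin{equation}\label{drift}
(\zeta X)_t=\lambda\zeta X+\frac1{L_1L_2}\int\big(v\psi\Phi'+\rho\alpha(3\ps\psi^2+\psi^3)\Phi''\big)\,dx\,dy\,dz.
\end{equation}
In the linearized system the integral is absent, so $\zeta X(t)=e^{\lambda t}\zeta X^0$ whatever the controls. In the nonlinear system, let $M=\sup_t\|X(t)\|_\cV\le1$. Multiplying \eqref{drift} by $e^{-\lambda t}$ and integrating over $(0,\infty)$ gives $|\zeta X^0|\le CM^2$. It remains to take for $X^0$ a small multiple of $(0,\psi_e)$.

\medskip
\noindent\textbf{(ii) Step I. A mode on which both walls act with the same sign.} Since $\mu_*=0$, the extended profile satisfies $\ps(y+\frac1n)=-\ps(y)$ and $\ps(1-y)=(-1)^n\ps(y)$. The operator $\psi\mapsto\rho(A_0\psi)''$ therefore commutes with the reflection $y\mapsto1-y$, and with
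$$\mathcal M\psi=\tfrac12\big(\psi(\cdot+\tfrac1n)+\psi(\cdot-\tfrac1n)\big),$$
acting on even $2$-periodic extensions. These two maps are diagonal in the basis $\cos j\pi y$, so they are self-adjoint and commute with each other.

The function $\ps'(\mathbf 1_{(0,2/n)}-\mathbf 1_{(1-2/n,1)})$ has mean zero and parity $(-1)^n$ about $\frac12$, and $\mathfrak a$ vanishes on it. As $n\ge3$, it equals $\ps'$ near $0$. The argument of (i), within this parity class, gives an eigenfunction $\psi_e$ of parity $(-1)^n$ with $\lambda>0$. We may choose it to be an eigenfunction of $\mathcal M$ as well.

Then $\psi_e(0)\ne0$. Otherwise the relation $\mathcal M\psi_e=c\psi_e$ would give $\psi_e(j/n)=0$ for all $j$. On each interval between consecutive points $j/n$, $\ps'$ is the Dirichlet ground state of $A_0$, with eigenvalue $0$. We would get $\mathfrak a(\psi_e)\ge0$, which is false.

Let $\Phi=A_0\psi_e$, so that $\Phi''=\lambda\psi_e/\rho$. The quotient $\Phi'/\ps'$ is smooth and even near each wall. By parity it has the same nonzero value at both walls, and we choose the sign of $\psi_e$ to make this value positive. Hence
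$$\Phi'=g\ps'+g_0,\qquad g\in C^\infty[0,1],\quad g>0,\quad g'(0)=g'(1)=0,\quad g_0\in C_c^\infty(0,1).$$

\noindent\textbf{Step II. The sign of $q_\zeta$.} We claim that there is $K_0$ such that $q_\zeta\le0$ for every solution of \eqref{os} with $U=0$, $K\ge K_0$ and $\Re s=\lambda/2$. Constants below do not depend on $s$ or $K$.

Put $M=\|\cL\psi\|$, so that $\|\psi^{(j)}\|\le K^{j-2}M$ for $j\le2$. The last term of \eqref{q} is $O(K^{-4}M^2)$. By the second equation of \eqref{os}, for large $K$,
\begin{equation}\label{neg}
\Re\int_0^1g\ps'v\bar\psi\,dy=-\frac\lambda2\int_0^1g|\psi|^2dy-\rho\Re\int_0^1A\psi\,\cL(g\bar\psi)\,dy\le-cM^2.
\end{equation}
It remains to show that $\Re\int g_0\psi\bar v\,dy=o(1)M^2$ as $K\to\infty$, uniformly in $s$.

Write $v=v_1+sf$, where $v_1\in H_0^2$ solves $(s+\nu\cL)\cL v_1=\kappa K^2\ps'A\psi$. The energy estimate gives $\|v_1\|\le CK^{-2}M$, so $v_1$ contributes $O(K^{-4}M^2)$. Moreover,
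\begin{equation}\label{f}
(s+\nu\cL)\cL f=0,\qquad\psi=-\ps'f-s^{-1}\mathsf r,\qquad\mathsf r=\ps'v_1+\rho\cL A\psi.
\end{equation}
Here $\|\mathsf r\|_{H^{-2}}\le CK^2M$. As $|s|\ge\lambda/2$, also $\|\ps'f\|_{H^{-2}}\le CK^2M$.

Let $I\subset(0,1)$ be a closed interval containing the support of $g_0$ and the interior zeros of $\ps'$. Let $\chi\in C_c^\infty(0,1)$ equal $1$ near $I$. Put $\beta^2=K^2+s/\nu$, with $\Re\beta\ge\max(K,|\beta|/\sqrt2)$. The operator $\mathcal P=(\beta^2-\partial_y^2)(K^2-\partial_y^2)$ has the fundamental solution
$$\mathsf E(y)=\frac\nu s\Big(\frac{e^{-K|y|}}{2K}-\frac{e^{-\beta|y|}}{2\beta}\Big).$$
At a fixed distance from the origin, each derivative of $\mathsf E$ is $O(|s|^{-1}e^{-cK})$. We have $\chi f=\mathsf E*[\mathcal P,\chi]f$. The coefficients of the commutator are $O(K^2|s|)$, and are supported away from $I$ and from the zeros of $\ps'$. Moving all derivatives off $f$, we find
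$$\|f\|_{H^2(I)}\le CK^2e^{-cK}\|\ps'f\|_{H^{-2}}\le CK^4e^{-cK}M.$$
By \eqref{f},
$$\Re\int_0^1g_0\psi\,\overline{sf}\,dy=-\frac\lambda2\int_0^1g_0\ps'|f|^2dy-\Re\Big(\frac{\bar s}s\int_0^1\mathsf r\,g_0\bar f\,dy\Big)=O(K^8e^{-cK})M^2.$$
Together with \eqref{neg}, this proves the claim.

\smallskip
\noindent\textbf{Step III. Conclusion.} Let $2\pi/L_1\ge K_0$, and suppose that the conclusion of Theorem \ref{t1} holds. Let $X_\delta$, $h_\delta$ be the closed-loop solution and control for $X^0=\delta^2(0,\psi_e)$. By \eqref{decay}, both are $O(\delta e^{-\sigma t})$. Since $\cW_0$ is finite dimensional, $h_\delta/\delta$ converges on every period along a subsequence $\delta\to0$. By \eqref{approx}, $X_\delta/\delta$ converges on bounded time intervals to a solution $R$ of the linear system with $R(0)=0$. This solution decays exponentially and has finitely many Fourier modes. From \eqref{drift} and dominated convergence,
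$$\zeta(0,\psi_e)=-\int_0^\infty e^{-\lambda t}\zeta B(R,R)\,dt.$$
In the modes of $R$ with $k=0$ only the streamwise velocity is nonzero, so they do not contribute. Every other mode has $K\ge K_0$, and its Laplace transform solves \eqref{os} on the line $\Re s=\lambda/2$. By Parseval's formula and Step II, the integral is nonpositive. This contradicts $\zeta(0,\psi_e)=\mathfrak a(\psi_e)<0$. \hfill$\Box$

\end{document}
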